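# Jittered Stabilized Direct Learning: Efficient Estimation of Individualized Treatment Rules from One In-Sample Fit of Any Residual Model

Claude

*Autonomous unpublished manuscript*

**Summary.** Stabilized Direct Learning (SD-Learning) estimates an individualized treatment rule (ITR) by least squares, with weights that a machine learning algorithm fits to the same patients. Its theory requires the fitted weights to lie in a Donsker class. We first show that, when the number of covariates grows, limiting the depth of a random forest cannot secure this. For one fixed distribution, the forest is uniformly consistent and yet SD-Learning is not √n-consistent, however slowly the depth diverges. We then remove the requirement. Jittered SD-Learning (JSD-Learning) adds Gaussian noise to the residuals shown to the algorithm and inserts one known factor into the Gram matrix. In a randomized trial whose errors are independent of treatment, the studentized estimator is asymptotically normal for every algorithm, subject only to clipping and an observable nondegeneracy check. The algorithm is run once, in sample. It may be inconsistent or unstable, outcomes may be arbitrarily dependent, and the contrast may have nearly n^{2/3} coefficients. The same fit gives exact finite-sample tests. For consistent algorithms, we obtain oracle efficiency under correlated errors and oracle equivalence over convex classes of decision functions. The independence condition is necessary for this estimator, and we give a variant that does without it.

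## 1. Introduction

An ITR recommends a treatment on the basis of a patient's covariates. Trials are rarely large enough to estimate such rules precisely, so much of the methodology of precision medicine concerns variance reduction.

The modified-covariate method of Tian et al. (2014) regresses the outcome directly on treatment-covariate interactions. It was developed into D-Learning by Qi and Liu (2018) and extended to several arms by Qi et al. (2020). RD-Learning subtracts a fitted main effect (Meng and Qiao, 2022). SD-Learning (Shah, Fu and Kosorok, 2021) also weights each patient by the inverse of a fitted residual variance, in the tradition of Carroll (1982) and Robinson (1987). Mo and Liu (2022) and Young and Shah (2024) study optimal weights in related semiparametric models.

Shah et al. fit their weights by random forests or boosting, tuned on the data being analyzed. They prove efficiency under a Donsker condition, and their Lemma 1 asserts that forests satisfy it. They leave growing dimension, kernel decision functions and correlated observations open. Behind all of these lies one question: when may a flexible algorithm be fitted to the very outcomes that it will weight?

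Existing answers restrict the algorithm or change how it is run. Donsker conditions limit its complexity, and Chen, Syrgkanis and Austern (2022) require stability. Cross-fitting (Chernozhukov et al., 2018) refits the algorithm and relies on independence between folds. The randomization tests of Rosenbaum (2002) allow any algorithm, but refit it for each hypothesized effect; see also Zheng and Zhang (2026) on model-assisted tests without splitting. Symmetry has long been used to analyze particular in-sample estimators (Kakwani, 1967; Schick, 1987).

On the negative side, weights estimated from small groups cause bias under skewness (Carroll and Cline, 1988). Deep trees and forests can be inconsistent (Cattaneo, Klusowski and Tian, 2022; *Inconsistency of Deep Random Forests*, 2026), and in-sample forests undercover in simulations (Karim and Fu, 2026). These findings leave open whether sufficiently shallow forests are safe.

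In this article, we show that they are not, and we propose JSD-Learning, which places no complexity or stability restriction on the algorithm. Adding noise before an adaptive step is an idea from selective inference (Tian and Taylor, 2018; Rasines and Young, 2023; Leiner et al., 2025). There, the information given to the adaptive step is lost to the final analysis. Here, the algorithm sees the outcomes almost in full but learns almost nothing about any patient's assignment, so no first-order price is paid. Our Gram matrix correction is related to the perturbation estimates of degrees of freedom of Breiman (1992) and Ye (1998). What is new is that a single realization of the perturbation yields a normal pivot for an arbitrary algorithm.

Section 2 reviews SD-Learning and introduces the method. Section 3 gives the theoretical results, and Section 4 discusses their limits. Proofs are in Appendices A and B.

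## 2. Jittered Stabilized Direct Learning (JSD-Learning)

Patient $i\le n$ has covariates $x_i$, treatment $A_i$ taking one of $K$ values, and outcome $R_i$. Unless stated otherwise, we condition on the covariates, whose dimension is unrestricted. Treatments are assigned independently with known probabilities $\pi_i(a)$.

Let $\phi_i(a)\in\mathbb R^p$ be known interaction features with $\sum_a\pi_i(a)\phi_i(a)=0$. Write $\phi_i=\phi_i(A_i)$ and $\Gamma_i=E(\phi_i\phi_i^\top)$, and let $\Phi$ have rows $\phi_i^\top$. The model is
$$R_i=\phi_i^\top\beta_0+U_i, \tag{1}$$
where $U_i$ is the main effect plus the error. The optimal ITR maximizes $\phi_i(a)^\top\beta_0$ over $a$.

We call the design *balanced* if $A_i=\pm1$ with equal probability and $\phi_i(a)=a\phi_i(1)$. Norms are Euclidean or operator norms, and $\gamma$ is the standard normal density.

**Assumption 1.** Given the covariates, $U=(U_1,\dots,U_n)$ is independent of $(A_1,\dots,A_n)$.

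This allows any main effect, any heteroscedasticity in the covariates, skewness, and any dependence between patients. Xiao, Zhang and Lu (2019) make the same assumption for independent patients. The noise in every simulation scenario of Shah et al. is of this kind.

### 2.1 SD-Learning Background

In a balanced design, D-Learning is, up to a factor of two, least squares of $R_i$ on $\phi_i$. The angle-based coding gives the multi-arm version. Given fitted weights $\hat w_i$ and main effects $\hat m_i$, the stabilized estimator minimizes
$$\sum_i\hat w_i(R_i-\hat m_i-\phi_i^\top\beta)^2. \tag{2}$$
SD-Learning takes $\hat m_i=0$ and obtains $1/\hat w_i$ by regressing squared D-Learning residuals on the patient's features. The normal equations of (2) are unbiased when $(\hat w_i,\hat m_i)$ are fixed numbers. An in-sample fit makes them depend on $(A_i,R_i)$, which destroys this property.

### 2.2 JSD-Learning

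Fix a jitter scale $\tau>0$. The procedure has three steps.

1. Obtain a pilot estimate $\tilde\beta$, for example by D-Learning.
2. Draw independent $Z_i\sim N(0,1)$ and form the blinded outcomes $\tilde U_i=R_i-\phi_i^\top\tilde\beta+\tau Z_i$. Pass $(x_i,\tilde U_i)_{i\le n}$ to a *learner*, which returns $(\hat w_i,\hat m_i)_{i\le n}$.
3. With $e_i=R_i-\hat m_i-\phi_i^\top\tilde\beta$, compute
$$\hat M=\sum_i\hat w_i\Big(1+\frac{Z_ie_i}{\tau}\Big)\phi_i\phi_i^\top,\qquad \hat\beta=\tilde\beta+\hat M^{-1}\sum_i\hat w_ie_i\phi_i. \tag{3}$$
Estimate its variance by $\hat M^{-1}\hat V\hat M^{-1}$, where $\hat V=\sum_i\hat w_i^2e_i^2\phi_i\phi_i^\top$.

A learner is any measurable, possibly randomized, map. It may tune and compare models by internal cross-validation. Its output for patient $i$ may depend on $\tilde U_i$ and on every other blinded outcome. It does not see the assignments or the jitter. The residuals $e_i$ in (3) use the original outcomes.

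Except where we say otherwise, the pilot comes from a separate cohort, which may have size $o(n)$. The learner may use that cohort's full records, and Assumption 1 is understood to include those records alongside $U$. When the pilot is computed from the same $n$ patients, it is not shown to the learner.

Without the factor $1+Z_ie_i/\tau$, (3) is exactly the minimizer of (2). The factor arises from one Newton step, started at $\tilde\beta$, for the equation
$$\sum_i\omega_i(\beta)\,\hat w_i(R_i-\hat m_i-\phi_i^\top\beta)\phi_i=0, \tag{4}$$
where $\omega_i(\beta)=\exp(Z_it-t^2/2)$ with $t=\phi_i^\top(\tilde\beta-\beta)/\tau$. Theorem 2 shows that (4) is exactly unbiased. The correction measures how far the learner has fitted the jitter, and hence how far it has fitted the pilot's error.

### 2.3 Extension to Treatment-Dependent Variances

The binary and multi-arm working models of Shah et al. have the form $Y_i=z_i^\top\beta_0+\epsilon_i$. Here $Y_i$ is a transformed outcome, and both $z_i$ and $\mathrm{var}(\epsilon_i)$ may depend on treatment. Suppose the $\epsilon_i$ are independent and symmetric given treatments and covariates. Give the learner the treatments, the covariates and $(Y_i-z_i^\top\tilde\beta+\tau Z_i)^2$. Then use (3) with $(R_i,\phi_i,\hat m_i)=(Y_i,z_i,0)$.

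This is a special case of Section 2.2. Let $S_i$ be the sign of $\epsilon_i$, decided by a fair coin at zero. Then $S_iY_i=S_iz_i^\top\beta_0+|\epsilon_i|$ is a balanced instance of (1) satisfying Assumption 1, with "treatment" $S_i$ and jitter $S_iZ_i$. The learner sees the squares of its blinded outcomes, and the unobserved signs cancel in (2), (3) and $\hat V$. Theorems 3 and 5 below therefore apply.

## 3. Theoretical Results

### 3.1 Shallow Forests Do Not Justify In-Sample Weights

Let $A,X_0,X_1,\dots$ be independent fair signs. Let $\xi$ be independent of them and bounded, with mean 0, variance 1 and $E\xi^3\neq0$. Consider independent patients with a constant contrast:
$$AR=\beta_0+\sigma(X)\xi,\qquad \sigma^2(x)=6+2x_0+\sum_{j\ge1}a_j(x_0)x_j, \tag{5}$$
where $a_j(1)=\lceil j/2\rceil^{-2}$ and $a_j(-1)=\lceil (j+1)/2\rceil^{-2}$. The error has conditional mean zero, and its variance is bounded away from zero and infinity.

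Regress the squared D-Learning residuals on $(A,X_0,\dots,X_{p_n})$ with a forest of at most polynomially many trees (Breiman, 2001). Each tree uses a bootstrap sample or a subsample of a fixed fraction. It is grown to depth $D_n$ by the CART criterion, with all variables as candidates. Assume $D_n\le p_n\le n$. Let $\hat\sigma^2$ be the forest, and let $\hat\beta^S$ be the SD-Learning estimator of the constant $\beta_0$.

**Theorem 1.** *Suppose $D_n\to\infty$ and $2^{D_n}\le n/(\log n)^{10}$. Then $\sup|\hat\sigma^2-\sigma^2|\to0$ in probability. Nevertheless, for some $c>0$,*
$$\Pr\big(\sqrt n\,|\hat\beta^S-\beta_0|\ge c\,2^{D_n/2}/D_n^2\big)\to1 .$$
*If $D_n$ is bounded, $\hat\sigma^2$ is not consistent.*

Thus Lemma 1 of Shah et al. does not extend to growing dimension, however slow the growth. In this example, reweighting turns a √n-consistent estimator into one that is not.

The cause is the choice of splits. Averaging within leaves of size $k$ creates a bias of order $1/k$, which is harmless for $k\gg\sqrt n$. Choosing between equally good splits creates a bias of order $k^{-1/2}/D_n^2$. This is an extreme form of the search degrees of freedom of Tibshirani (2015).

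### 3.2 Inference for Every Learner

Put $t_i(a)=\phi_i(a)^\top(\tilde\beta-\beta_0)/\tau$ and $\zeta_i=(\tilde U_i-U_i)/\tau$. Let $\mathcal G$ be generated by $U$, $\tilde U$, the pilot cohort and the learner's random seed.

**Theorem 2.** *Under Assumption 1, the assignments are independent given $\mathcal G$, with*
$$\Pr(A_i=a\mid\mathcal G)\propto\pi_i(a)\,\gamma\{\zeta_i+t_i(a)\}. \tag{6}$$
*At $\beta=\beta_0$, the summands of (4) are independent and centered given $\mathcal G$, for every learner.*

Under a hypothesized value of $\beta_0$, everything in (6) can be computed. Resampling assignments from (6), with $U$ and the learner's output held fixed, therefore gives a test with finite-sample validity. One fit serves all hypothesized values, in any dimension and for any pilot.

For estimation we need two more conditions. Let $\ell_n=(\log n)^C$ for any fixed $C$, and let $c>0$ be a constant.

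**Assumption 2.** $K$ is fixed, $\pi_i(a)\ge c$, $\|\phi_i(a)\|^2\le\ell_np$ and $1/\ell_n\le\tau\le1/c$. The eigenvalues of $n^{-1}\sum_i\Gamma_i$ lie in $[c,1/c]$. With probability tending to one, $|U_i|,|\hat w_i|,|\hat m_i|\le\ell_n$ for all $i$.

**Assumption 3.** With probability tending to one, $\max_{i,a}|\phi_i(a)^\top(\tilde\beta-\beta_0)|\le h$. For some $\eta>0$, either

- (i) the design is balanced, $p\le n^{2/3-\eta}$ and $h=n^{-1/6-\eta}$; or
- (ii) $p\le n^{1/2-\eta}$ and $h=n^{-1/4-\eta}$.

The bounds on the learner's output can be enforced by clipping. In a balanced pilot cohort of size $n_0$ satisfying the analogue of Assumption 2, Hoeffding's inequality gives D-Learning a uniform error of order $(p/n_0)^{1/2}$, up to logarithms. Case (i) therefore needs only a vanishing fraction of the trial for the pilot. For fixed $p$, it needs slightly more than $n^{1/3}$ patients.

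For a nonrandom $u\neq0$, define
$$W_u=\frac{u^\top(\hat\beta-\beta_0)}{(u^\top\hat M^{-1}\hat V\hat M^{-1}u)^{1/2}},\qquad \mathcal E_n=\big\{\|\hat M^{-1}\|\le\ell_n/n,\ \|\hat V^{-1}\|\le\ell_n/n\big\}.$$
The event $\mathcal E_n$ is observable. Some such check is needed, since a learner could return zero weights.

**Theorem 3.** *Let Assumptions 1 and 2 hold. Consider any sequence of learners and any sequence of vectors $u$.*

*(a) Under Assumption 3, $\limsup_n\Pr(|W_u|>z,\ \mathcal E_n)\le\Pr\{|N(0,1)|>z\}$ for every $z$. If $\Pr(\mathcal E_n)\to1$, then $W_u\to N(0,1)$ in distribution.*

*(b) Let $p$ and $\tau$ be fixed, replace $\ell_n$ by a constant, and let the bounds of Assumption 2 hold surely. Let the pilot be unweighted least squares on the same $n$ patients. If $\Pr(\mathcal E_n)\to1$, then $W_u\to N(0,1)$ in distribution.*

The learner need not converge to anything, so the theorem covers fully grown forests and cross-validated boosting. In part (b), no patient is held out at any step.

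### 3.3 Efficiency

When the learner is consistent, JSD-Learning matches oracle generalized least squares. Suppose $U$ has mean $m$ and covariance $\Theta^{-1}$, with the eigenvalues of $\Theta$ in $[c,1/c]$. The oracle estimator and the learner's targets are
$$\hat\beta^{GLS}=(\Phi^\top\Theta\Phi)^{-1}\Phi^\top\Theta(R-m),\qquad w_i=\Theta_{ii},\qquad m_i^*=m_i-\sum_{j\ne i}\frac{\Theta_{ij}}{\Theta_{ii}}(\tilde U_j-m_j).$$
For uncorrelated patients, the targets are the inverse variance and the main effect.

**Theorem 4.** *Let Assumptions 1–3 hold with $p$ fixed and bounded features. Suppose that $\Theta$ is diagonal or $\tau\to0$, and that*
$$\max_i|\hat w_i-w_i|+n^{-1/2}\|\hat m-m^*\|=o_P(\tau).$$
*Then $\sqrt n(\hat\beta-\hat\beta^{GLS})\to0$ in probability.*

For uncorrelated patients, $\tau$ can stay fixed, so no rate of consistency is required.

We next allow nonlinear and high-dimensional decision functions. In a balanced design, let $R_i=A_if_{0i}+U_i$, where $f_0$ belongs to a closed convex set $\mathcal F\subset\mathbb R^n$. Examples are the fitted values of a linear model, a LASSO ball or a ball in a reproducing kernel Hilbert space. Let $r_n>0$ be a critical radius:
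$$E\sup_{f\in\mathcal F,\ \|f-f_0\|\le r_n}\Big|\sum_iA_i(f_i-f_{0i})\Big|\le r_n^2 .$$
For a linear model of any dimension $p\le n$, one may take $r_n^2=p$.

Given a pilot $\tilde f$, the learner receives $\tilde U_i=R_i-A_i\tilde f_i+\tau Z_i$. Let $\hat f$ minimize $\sum_i\hat w_i(R_i-\hat m_i-A_if_i)^2$ over $\mathcal F$. Let $f^*$ be the minimizer with nonrandom oracle values $(w_i,m_i)$ in their place.

**Theorem 5.** *Let Assumption 1 hold, with $\tau$ fixed and $|U_i|,|m_i|,w_i,1/w_i$ bounded, $w_i>0$. Let $\tilde f$ be computed from the same $n$ patients and satisfy $\|\tilde f-f_0\|=O_P(r_n)$; D-Learning over $\mathcal F$ qualifies. If $\max_i(|\hat w_i-w_i|+|\hat m_i-m_i|)\to0$ in probability, then*
$$\|f^*-f_0\|=O_P(r_n),\qquad\|\hat f-f^*\|=o_P(r_n).$$

Thus uniform consistency alone suffices, in any dimension and without the Gram matrix correction. The value lost by the rule $\mathrm{sign}(\hat f)$, averaged over the patients' covariates, is at most $2n^{-1/2}\|\hat f-f_0\|$.

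### 3.4 Errors That Depend on Treatment

Assumption 1 is exactly what (3) needs in order to work for every learner.

**Proposition 1.** *Consider identically distributed independent patients in a balanced design, with $\phi_i=A_i$, bounded $U_i$ and $E(U\mid A,X)=m(X)$. Let $\tau$ be fixed and the pilot consistent. If $U$ and $A$ are not independent given $X$, then some learner with $\hat w_i=1$ and $\max_i|\hat m_i-m(X_i)|\le n^{-1/4}$ makes $n^{1/4}(\hat\beta-\beta_0)$ converge in probability to a nonzero constant.*

Jittering can still be used when only the conditional mean is modeled, as in (5) or with binary outcomes. Let $T_i$ be any uniformly bounded function of patient $i$'s record and the pilot. Give the learner $\tilde T_i=T_i+\tau Z_i$, and put $\omega_i=\gamma(\tilde T_i/\tau)/\gamma(Z_i)$. Let $\check\beta$ minimize (2) with weights $\omega_i\hat w_i$.

**Theorem 6.** *Suppose patients are independent and $E(U_i\mid A_i)$ does not depend on $A_i$. Let $p$ be fixed and $\tau\ge c$, and let the eigenvalues of $n^{-1}\sum_i\Gamma_i$ be at least $c$. Let $\phi_i,U_i,\hat m_i,\hat w_i,1/\hat w_i$ be bounded, with $\hat w_i>0$.*

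*(a) For every learner, $\check\beta-\beta_0=O_P(n^{-1/2})$. Contrasts studentized by the usual sandwich estimator are asymptotically standard normal, provided the inverse of its middle matrix is $O_P(1/n)$.*

*(b) Suppose $\tau\to\infty$ and the learner is uniformly consistent for nonrandom $(w_i,m_i)$. Then $\check\beta$ differs by $o_P(n^{-1/2})$ from the minimizer of (2) with these oracle values.*

## 4. Discussion

In-sample weights cannot be justified by keeping a forest shallow. They can be justified by randomization, once the learner is blinded and its input is jittered. JSD-Learning then permits any residual model, and it covers the growing dimension, kernel classes and correlated outcomes left open by Shah et al.

Several limits should be noted. Theorem 1 treats a deterministic depth with all variables as split candidates, and it does not cover leaves of polylogarithmic size. Theorems 2–5 need a correctly specified contrast, together with Assumption 1 or, for Theorems 3 and 5, the symmetry of Section 2.3. Theorem 6 needs neither independence of the errors from treatment nor symmetry. However, it is efficient only under heavy jitter, which handicaps the learner much as a small training sample would. We have not studied the choice of $\tau$ numerically. Extensions to estimated propensity scores and to censored outcomes remain open.

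## Appendix A

This appendix proves Theorem 1.

**Proof of Theorem 1.** Write $D=D_n$, $k=n2^{-D}$, $\epsilon_i=\sigma(X_i)\xi_i$ and $\nu=(\log n)/\sqrt k\le(\log n)^{-4}$. The forest's responses are $y_i=(\epsilon_i-b)^2$, where $b=n^{-1}\sum_i\epsilon_i$. With probability tending to one, $|b|\le\nu$.

For a given tree, let $N_i$ be the multiplicity of patient $i$ in its sample. The $N_i$ are independent of the data. They satisfy $n^{-1}\sum N_i\to\alpha>0$ and $n^{-1}\sum N_i^2\to\lambda>0$ in probability. Also, $\max N_i\le\log n$ except with superpolynomially small probability.

*Step 1: the shape of the trees.* Consider the subcubes that fix some of $X_0,\dots,X_D$ and at most one other variable. There are polynomially many, and each has probability at least $2^{-D-2}$. By Bernstein's inequality given $N$ and a union bound, the following holds with probability tending to one. For every tree and every such subcube $Q$:

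- the $N$-weighted count has relative error $O(\nu)$;
- the weighted mean of $\epsilon$ is $O(\nu)$;
- the weighted mean of $y$ is $E(\sigma^2\mid Q)+O(\nu)$.

We work on this event.

At a node, CART maximizes $\{4\rho_j(1-\rho_j)\}^{1/2}|d_j|$. Here $\rho_j=1/2+O(\nu)$ is the weighted fraction with $X_j=1$, and $d_j$ is half the difference between the child means. At the root, $d_0=2+O(\nu)$ and all other $|d_j|$ are at most $1+O(\nu)$. Below the root, $d_j=a_j(x_0)+O(\nu)$, and the corresponding quantity for $A$ is $O(\nu)$. Distinct values among $a_1,\dots,a_{D+2}$ differ by at least a multiple of $D^{-3}\gg\nu$. Hence every tree splits on $X_0,X_1,X_2,\dots$ in order, except that tied variables may be interchanged.

In particular, $\hat\sigma^2$ depends only on $X_0,\dots,X_D$. This proves inconsistency for bounded $D$. It also gives $\sup|\hat\sigma^2-\sigma^2|=O(1/D+\nu)$.

*Step 2: the bias.* For exactly one value of $x_0$, the variables $X'=X_{D-1}$ and $X''=X_D$ are tied, with common coefficient $a\asymp D^{-2}$. That half of the space consists of $L=2^{D-2}$ cells $C$, determined by $X_0,\dots,X_{D-2}$. Put $v_C=E(\sigma^2\mid C)$. Let $s_C=1$ if a tree splits $C$ on $X'$ and $s_C=-1$ if on $X''$, and let $\bar s_C$ be the average over trees. On $C$,
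$$\hat\sigma^2=v+\tfrac a2\bar s_C(X'-X'')+O(\nu),\qquad v=v_C+\tfrac a2(X'+X'').$$
On the other half, $\hat\sigma^2=v+O(\nu)$ with $v=E(\sigma^2\mid X_0,\dots,X_{D-1})$.

Expand $1/\hat\sigma^2$ around the nonrandom function $v$, noting that $v=v_C$ when $X'\ne X''$. The remainder is $O(a^2+\nu)=o(a)$. It is constant on each of the $2^{D+1}$ cubes $Q$ determined by $X_0,\dots,X_D$. Moreover,
$$\sum_Q\Big|\sum_{i\in Q}\epsilon_i\Big|=O_P(\sqrt{n2^D}),\qquad\sum_i\frac{\epsilon_i}{v(X_i)}=O_P(\sqrt n).$$
Put $\Delta_C=\sum_{i\in C}\epsilon_i(X_i'-X_i'')$. Since $a2^{D/2}\to\infty$,
$$\sum_i\frac{\epsilon_i}{\hat\sigma^2(X_i)}=-\frac a2\sum_C\frac{\bar s_C\Delta_C}{v_C^2}+o_P(a\sqrt{n2^D}). \tag{7}$$

*Step 3: how ties are broken.* Fix a tree, and let $E_C$ denote its weighted average over $C$. Both $E_C(y-v_C)$ and $E_CX'$ are $O(\nu)$. The criterion for $X'$ is therefore $E_C\{(y-v_C)X'\}+O(\nu^2)$, which is positive, and likewise for $X''$. Replacing $y$ by $\epsilon^2$ changes these by $O(|b|\nu)=O(\nu^2)$. Thus $s_C=\mathrm{sign}(G_C)$ unless $|G_C|=O(k\nu^2)=o(\sqrt k)$, where
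$$G_C=\sum_{i\in C}N_i(\epsilon_i^2-v_C)(X_i'-X_i'').$$

Given $N$, the pair $(\Delta_C,G_C)$ is a sum of $n$ independent vectors of size $O(\log n)=o(\sqrt k)$. These vectors are centered because $X'$ and $X''$ have equal coefficients. Uniformly in $C$,
$$\mathrm{var}\,\Delta_C\sim4kv_C,\qquad \mathrm{var}\,G_C\sim4k\lambda v_C^2\,\mathrm{var}(\xi^2),\qquad \mathrm{cov}(\Delta_C,G_C)\sim4k\alpha v_C^{3/2}E\xi^3 .$$
Here $\mathrm{var}(\xi^2)>0$ because $E\xi^3\ne0$. Pairs from distinct cells are uncorrelated, and $\Delta_C/\sqrt k$ has a bounded fourth moment. Lindeberg's theorem, applied to one cell and to two cells, now gives three statements, uniformly in the cells:

- $E\{\Delta_C\,\mathrm{sign}(G_C)\}/\sqrt k=c_0v_C^{1/2}E\xi^3+o(1)$, for a constant $c_0>0$;
- the covariances of $\Delta_C\,\mathrm{sign}(G_C)/\sqrt k$ across distinct cells are $o(1)$;
- the event $|G_C|=O(k\nu^2)$ contributes $o(1)$ to $E|\Delta_C|/\sqrt k$.

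Hence, on the event of Step 1,
$$\frac1{L\sqrt k}\sum_C\frac{s_C\Delta_C}{v_C^2}-\frac{c_0E\xi^3}{L}\sum_Cv_C^{-3/2}\to0\quad\text{in }L^1 .$$
The trees are identically distributed, so the same holds with $\bar s_C$ in place of $s_C$.

Finally, $L\sqrt k=\sqrt{n2^D}/4$, and $\hat\beta^S-\beta_0$ equals (7) divided by $\sum_i1/\hat\sigma^2(X_i)\asymp n$. The claim follows. ∎

## Appendix B

This appendix proves Theorems 2–6 and Proposition 1. We use three standard facts.

- **Matrix Bernstein inequality** (Tropp, 2012). Let $B_i$ be independent centered symmetric $p\times p$ matrices with $\|B_i\|\le b$ and $\|\sum EB_i^2\|\le v$. Then $\|\sum B_i\|\le C(\sqrt{vs}+bs)$ with probability at least $1-2pe^{-s}$.
- **Contraction and concentration** (Boucheron, Lugosi and Massart, 2013). Let $\mathcal H$ lie in the ball of radius $r$, let $|\chi_i|\le\delta$ be constants, and let $A_i$ be independent fair signs. Then $S=\sup_{g\in\mathcal H}|\sum A_i\chi_ig_i|$ satisfies $ES\le\delta E\sup_{\mathcal H}|\sum A_ig_i|$, and $\log Ee^{s(S-ES)}\le Cs^2\delta^2r^2$ for $s>0$.
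- **Donsker–Varadhan inequality.** $sE_PS\le\mathrm{KL}(P\|Q)+\log E_Qe^{sS}$.

**Proof of Theorem 2.** Condition on $U$, the pilot cohort and the learner's seed. The pairs $(A_i,\zeta_i)$ are then independent. Since $Z_i=\zeta_i+t_i(A_i)$, pair $i$ has density $\pi_i(a)\gamma\{\zeta+t_i(a)\}$. Conditioning further on $\zeta$ gives (6).

At $\beta_0$, the factor $\hat w_i(U_i-\hat m_i)$ is $\mathcal G$-measurable, and $\omega_i(\beta_0)=\gamma(\zeta_i)/\gamma\{\zeta_i+t_i(A_i)\}$. By (6), $E\{\omega_i(\beta_0)\phi_i\mid\mathcal G\}$ is proportional to $\sum_a\pi_i(a)\phi_i(a)=0$. ∎

For the next proofs, write $t_i=t_i(A_i)$, $r_i=U_i-\hat m_i$ and $g_i=\hat w_ir_i$. Then $e_i=r_i-\tau t_i$, and (3) gives the identity
$$\hat\beta-\beta_0=\hat M^{-1}\Psi,\qquad\Psi=\sum_i\psi_i,\qquad\psi_i=\hat w_i\phi_i\{r_i+(\zeta_i+t_i)(r_i-\tau t_i)t_i\}. \tag{8}$$

**Proof of Theorem 3(a).** Let $q=3$ in case (i) and $q=2$ in case (ii). In both cases,
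$$nh^q+ph^{q-2}\le2n^{1/2-\eta}. \tag{9}$$
The symbol $\lesssim$ hides powers of $\log n$. We work conditionally on $\mathcal G$, on the event where the bounds of Assumptions 2 and 3 hold and $\max_i|\zeta_i|\le\log n$. This event is $\mathcal G$-measurable and has probability tending to one. Bounds on random sums hold with conditional probability tending to one, uniformly on this event. We have $|t_i(a)|\lesssim h$, so the probabilities (6) differ from $\pi_i(a)$ by $\lesssim h$.

*Mean.* By (6) and (8),
$$E(\psi_i\mid\mathcal G)=\frac{\hat w_i\sum_a\pi_i(a)\phi_i(a)F_i\{t_i(a)\}}{\sum_a\pi_i(a)e^{-\zeta_it_i(a)-t_i(a)^2/2}},\qquad F_i(t)=e^{-\zeta_it-t^2/2}\{r_i+(\zeta_i+t)(r_i-\tau t)t\}.$$
The constant term of $F_i$ cancels because the features are centered. Its linear term vanishes, since $F_i'(0)=-\zeta_ir_i+\zeta_ir_i=0$. This is the purpose of the correction in $\hat M$. In a balanced design, $\phi_i(a)$ and $t_i(a)$ are odd in $a$, so the quadratic term also cancels. For a unit vector $v$, Cauchy–Schwarz gives $\sum_{i,a}|v^\top\phi_i(a)|\lesssim n$. Taylor's theorem therefore yields
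$$\|E(\Psi\mid\mathcal G)\|\lesssim nh^q. \tag{10}$$
The $\psi_i$ are conditionally independent with $\|\psi_i\|^2\lesssim p$. Hence $\|\Psi\|\lesssim\sqrt{np}$.

*Matrices.* Put $\bar M=E(\hat M\mid\mathcal G)$ and $\bar V=\sum_ig_i^2\Gamma_i$. The matrix Bernstein inequality gives
$$\|\hat M-\bar M\|\lesssim\sqrt{np},\qquad\|\hat V-\bar V\|\lesssim\sqrt{np}+nh. \tag{11}$$
Also, $\|\mathrm{var}(\Psi\mid\mathcal G)-\bar V\|\lesssim nh$ and $\|\bar V\|\lesssim n$. Up to an event of vanishing probability, $\mathcal E_n$ is thus contained in the $\mathcal G$-measurable event
$$\mathcal E_n'=\{\|\bar M^{-1}\|\le2\ell_n/n,\ \|\bar V^{-1}\|\le2\ell_n/n\}.$$
It suffices to prove conditional asymptotic normality on $\mathcal E_n'$. There, (11) gives $\|\hat M^{-1}\|\lesssim1/n$.

*Expansion.* The statistic $W_u$ is unchanged by positive rescaling of $u$. Rescale so that the $\mathcal G$-measurable vector $v=\bar M^{-1}u$ has norm one. Then
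$$u^\top(\hat\beta-\beta_0)=v^\top\Psi-v^\top(\hat M-\bar M)\hat M^{-1}\Psi .$$
In general, $E\{\|(\hat M-\bar M)v\|^2\mid\mathcal G\}\lesssim np$. In a balanced design, $\phi_i\phi_i^\top$ is nonrandom and $|Z_ie_i-\zeta_ir_i|\lesssim h$, so the bound improves to $nph^2$. The second term above is therefore $\lesssim ph^{q-2}$.

By (9) and (10), both this term and $E(v^\top\Psi\mid\mathcal G)$ are negligible relative to $(v^\top\bar Vv)^{1/2}\ge\{n/(2\ell_n)\}^{1/2}$. The summands of $v^\top\Psi$ are $\lesssim\sqrt p$. By the Berry–Esseen theorem, $u^\top(\hat\beta-\beta_0)/(v^\top\bar Vv)^{1/2}$ is conditionally asymptotically standard normal.

Finally, $\|\hat M^{-1}u-v\|\lesssim\sqrt{p/n}$. With (11), this shows that the squared denominator of $W_u$ is $\{1+o_P(1)\}v^\top\bar Vv$. ∎

**Proof of Theorem 3(b).** Condition on $U$ and the learner's seed. Let $P$ be the law of $(A,\zeta)$. Let $Q$ be the law under which $\zeta\sim N(0,I)$ is independent of $A$. The vector $t=(t_i)$ is a function of $A$, and $dP/dQ=\exp(-\zeta^\top t-\|t\|^2/2)$. Define
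$$(S_1,S_2,S_3)=n^{-1/2}\sum_i(\phi_ig_i,\ \phi_i\zeta_i,\ \phi_iU_i),\qquad H=\frac1n\sum_i\Gamma_i,\qquad J=\frac1n\sum_i\hat w_i\Gamma_i .$$
Under $Q$ and given $\zeta$, Lindeberg's theorem shows that $(S_1,S_2,S_3)$ is asymptotically normal with its conditional covariance $\Lambda=(\Lambda_{jk})$. Here $\Lambda_{22}=H+o_Q(1)$ and $\Lambda_{23}=o_Q(1)$.

Put $s=H^{-1}S_3/\tau$, so that $\sqrt n(\tilde\beta-\beta_0)/\tau=s+o_Q(1)$. By (8) and conditional laws of large numbers, up to $o_Q(1)$,
$$\log\frac{dP}{dQ}=-s^\top S_2-\tfrac12s^\top Hs,\qquad\frac{\Psi}{\sqrt n}=S_1+\Lambda_{12}s,\qquad\frac{\hat M}n=J+\frac{\Lambda_{12}}\tau,\qquad\frac{\hat V}n=\Lambda_{11}.$$

Pass to a subsequence along which the tight sequence $(\Lambda,H,J)$ converges in law. In the limit, given $(\Lambda,H,J,S_3)$, we have $S_2\sim N(0,H)$ and $\mathrm{cov}(S_1,S_2)=\Lambda_{12}$. The limiting likelihood ratio thus has conditional mean one, and $P$ is contiguous to $Q$.

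By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), the limit law under $P$ is the limit law under $Q$ tilted by this ratio. The tilt preserves the law of $(\Lambda,H,J,S_3)$ and shifts $S_1$ by $-\Lambda_{12}s$. Hence, under $P$, $S_1+\Lambda_{12}s$ is $N(0,\Lambda_{11})$ given $(\Lambda,H,J)$. Since $\Pr(\mathcal E_n)\to1$, the limits of $\hat M/n$ and $\hat V/n$ are invertible, and $W_u\to N(0,1)$. Every subsequence has such a further subsequence, which proves the claim. ∎

**Proof of Theorem 4.** Let $g^0=\Theta(U-m)$, and let $\Theta'$ be the off-diagonal part of $\Theta$. The vector with entries $w_i(U_i-m_i^*)$ is $g^*=g^0+\tau\Theta'\zeta$. The norms of $g^0$ and $g^*$ are $O_P(\sqrt n)$. By hypothesis, $\|g-g^*\|=o_P(\tau\sqrt n)$, and so $\|g-g^0\|=o_P(\sqrt n)$.

Put $\bar\phi_i=E(\phi_i\mid\mathcal G)$. By (8), (10) and conditional variances,
$$\Psi=\sum_i(\phi_i-\bar\phi_i)g_i+o_P(\sqrt n)=\sum_i(\phi_i-\bar\phi_i)g_i^0+o_P(\sqrt n).$$
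Given $U$ and the pilot, the $\bar\phi_i$ are independent and centered, and (6) gives $\max_iE\|\bar\phi_i\|^2=o_P(1)$. Hence $\Psi=\Phi^\top\Theta(U-m)+o_P(\sqrt n)$.

As in (11), $\hat M=\sum_i(\hat w_i+\zeta_ig_i/\tau)\Gamma_i+o_P(n)$. By Cauchy–Schwarz, replacing $(\hat w,g)$ by $(w,g^*)$ costs $o_P(n)$. Given $U$ and the pilot, the $\zeta_i$ are independent and centered, so
$$\sum_i\zeta_ig_i^*\Gamma_i/\tau=O_P(\sqrt n/\tau+\|\Theta'\|_F)=o_P(n).$$
Thus $\hat M=\sum_iw_i\Gamma_i+o_P(n)$. The $\phi_i$ are independent and centered, so $\Phi^\top\Theta\Phi=\sum_iw_i\Gamma_i+O_P(\sqrt n)$ as well. The result follows from (8). ∎

**Proof of Theorem 5.** The first-order condition for $f^*$ gives
$$\sum_iw_i(f_i^*-f_{0i})^2\le\sum_iA_iw_i(U_i-m_i)(f_i^*-f_{0i}).$$
By contraction and convexity of $\mathcal F$, the right side is $O_P(r_n^2)\max(1,\|f^*-f_0\|/r_n)$. Hence $\|f^*-f_0\|=O_P(r_n)$. Taking $w_i=1$ and $m_i=0$ proves the claim about D-Learning.

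The next step follows the information-theoretic approach of Russo and Zou (2016). Choose $\delta_n\to0$ so that the learner's uniform error is at most $\delta_n$ with probability tending to one. On that event, set $\chi_i=\hat w_i(U_i-\hat m_i)-w_i(U_i-m_i)$, and set $\chi=0$ otherwise. Given $U$ and the seed, $\chi$ is a function of $\zeta$, and $|\chi_i|\le C\delta_n$. Let
$$S=\sup_{f\in\mathcal F,\ \|f-f_0\|\le r_n}\Big|\sum_iA_i\chi_i(f_i-f_{0i})\Big| .$$

Fix a large $L$, and replace $\tilde f$ by $f_0$ whenever $\|\tilde f-f_0\|>Lr_n$. This alters the procedure with arbitrarily small probability. With $P$ and $Q$ as in the proof of Theorem 3(b), we then have $\mathrm{KL}(P\|Q)\le L^2r_n^2/(2\tau^2)$.

Under $Q$, $A$ is independent of $\chi$. Contraction and concentration give $\log E_Qe^{S/\delta_n}\le Cr_n^2$. The Donsker–Varadhan inequality yields $E_PS\le C\delta_nr_n^2(1+L^2/\tau^2)$. Therefore $S=O_P(\delta_nr_n^2)$.

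Put $d=\hat f-f^*$. Adding the first-order conditions for $\hat f$ and $f^*$ gives, with probability tending to one,
$$\sum_i\hat w_id_i^2\le\sum_iA_i\chi_id_i+\delta_n\|f^*-f_0\|\,\|d\|.$$
By convexity of $\mathcal F$, the first sum on the right is at most $S\{2+(\|d\|+2\|f^*-f_0\|)/r_n\}$. Thus $\|d\|^2=O_P(\delta_n)(r_n^2+r_n\|d\|)$, and $\|d\|=o_P(r_n)$. ∎

**Proof of Proposition 1.** Let $\rho(x,y)=E(A\mid X=x,\ U+\tau Z=y)$. Gaussian convolution is injective, so $\kappa=E\rho(X,U+\tau Z)^2>0$. Take $\hat m_i=m(X_i)+n^{-1/4}\rho(X_i,\tilde U_i)$.

Given the pilot, the law of $(X_i,A_i,\tilde U_i)$ approaches that of $(X,A,U+\tau Z)$ in total variation. Hence $n^{-1}\sum_iA_i\rho(X_i,\tilde U_i)\to\kappa$ in probability. Also, $\sum_iZ_ie_i=O_P(n^{3/4})$, so $\hat M=n+O_P(n^{3/4})$. Finally,
$$\Psi=\sum_iA_ir_i+(\tilde\beta-\beta_0)\sum_iZ_ie_i/\tau=-n^{3/4}\{\kappa+o_P(1)\}.$$
Apply (8). ∎

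**Proof of Theorem 6.** Let $\mathcal G'$ be generated by the learner's input and seed. Given $\mathcal G'$, the patients' records are independent. Record $i$ has density proportional to $\gamma\{(\tilde T_i-T_i)/\tau\}$ with respect to its original law. Multiplication by $\omega_i$ cancels this density, and $E\{\phi_i(U_i-b)\}=0$ for every constant $b$. Hence the vectors $\omega_i\phi_ig_i$ are independent and centered given $\mathcal G'$.

Given record $i$, $E\omega_i^j=\exp\{j(j-1)T_i^2/(2\tau^2)\}$. It follows that $\sum_iE(\omega_i^4\mid\mathcal G')=O_P(n)$ and $\sum_i\omega_i\phi_i\phi_i^\top=\sum_i\Gamma_i+O_P(\sqrt n)$. The Gram matrix $\check J=\sum_i\omega_i\hat w_i\phi_i\phi_i^\top$ therefore has inverse $O_P(1/n)$, and
$$\check\beta-\beta_0=\check J^{-1}\sum_i\omega_i\phi_ig_i=O_P(n^{-1/2}).$$
Both $\check J$ and $\sum_i\omega_i^2g_i^2\phi_i\phi_i^\top$ are within $O_P(\sqrt n)$ of their conditional means. Evaluating the latter matrix at $\check\beta$ instead of $\beta_0$ changes it by $O_P(\sqrt n)$. Lyapunov's theorem given $\mathcal G'$ proves (a).

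For (b), put $g_i^0=w_i(U_i-m_i)$. Then
$$\sum_i\omega_i\phi_ig_i-\sum_i\phi_ig_i^0=\sum_i\omega_i\phi_i(g_i-g_i^0)+\sum_i(\omega_i-1)\phi_ig_i^0 .$$
The first sum is centered given $\mathcal G'$, with conditional variance $o_P(n)$. The second is centered, with variance $O(n/\tau^2)=o(n)$. Since $\check J=\sum_iw_i\phi_i\phi_i^\top+o_P(n)$, the claim follows. ∎
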